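# Minimax-Optimal Sparse PCA in Polynomial Time: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Lu and Liu (2014) estimate a sparse principal subspace in two stages: an early-stopped convex relaxation, followed by a truncated orthogonal iteration called SOAP. We give a short and elementary proof of their main theorem, for the same algorithm, model and tuning parameters. For the "tighten" stage, we write each iterate as a graph over the population subspace and show that its slope contracts. Restricted sample eigenspaces, and the empirical process theory used to control them, are no longer needed. For the "relax" stage, one choice of subgradient reduces the analysis to a telescoping sum. The proof also accounts for the dense noise entering the first QR step of SOAP, which the original argument omits. With a smaller truncation level, it removes a factor $\sqrt k$ from the rate.

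## 1 Introduction

Suppose we observe independent copies $x_1,\dots,x_n$ of a centered random vector $X\in\mathbb R^d$ with covariance $\Sigma$. Suppose also that the span $\mathcal U^*$ of the $k$ leading eigenvectors of $\Sigma$ involves only $s^*$ coordinates. Vu and Lei (2013) showed that the minimax rate for estimating $\mathcal U^*$ is essentially $\sqrt{s^*(k+\log d)/n}$, but their estimator is intractable. The convex relaxation of Vu et al. (2013) is tractable, with the weaker guarantee $s^*\sqrt{\log d/n}$.

Wang, Lu and Liu (2014), hereafter WLL, use the relaxation only to initialize a nonconvex iteration. Their main result, Theorem 4.1, states that this "tighten after relax" procedure is rate optimal for fixed $k$, without a spiked covariance assumption. Their proof compares every iterate with the leading eigenspace of a submatrix of the sample covariance. It then compares that eigenspace with $\mathcal U^*$ by adapting the empirical process argument of Vu and Lei (2013).

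We know of no other proof of this theorem. The closest later analyses concern different algorithms:

- Chen and Wainwright (2015) study projected gradient descent in the spiked model. Gao and Ma (2021) study thresholded gradient descent for sparse generalized eigenspaces.
- Liu and Aravkin (2021) analyze an orthogonal iteration that truncates each column separately. Kumar et al. (2026) recover one vector of $\mathcal U^*$ by a restarted truncated power method with sample splitting.

Our proof rests on three observations:

- **One error measure suffices.** We track the matrix $H\perp\mathcal U^*$ for which the iterate is spanned by $U^*+H$. Multiplication and truncation act on $H$ by explicit formulas. This is the tangent of the principal angles, which Hardt and Price (2014) use for the noisy power method. The count of discarded rows is the usual one for hard thresholding (Yuan and Zhang, 2013; WLL).
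- **The first QR step rescales rows almost uniformly.** The noise in $\widehat\Sigma U$ can be large, but its $k\times k$ Gram matrix is nearly scalar. WLL omit this noise when they replace $\widehat\Sigma$ by a submatrix in their (B.12). An example in §6 shows that it cannot be ignored.
- **A subgradient can absorb the noise in the relaxation.** We insert such a subgradient into the standard energy inequality for ADMM (Eckstein and Bertsekas, 1992; He and Yuan, 2012). The choice is in the spirit of the dual certificates of Lei and Vu (2015).

No lemma of WLL is assumed. Beyond elementary inequalities, we import only the textbook bound for a sample covariance matrix on a fixed subspace.

In §2 and §3 we set up the geometry and recall the algorithm. The results are stated in §4 and proved in §5, with the concentration bounds in §A. We discuss the distributional assumption in §6 and conclude in §7.

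**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{1,1}$, $\|\cdot\|_{\infty,\infty}$ for the entrywise norms. The $i$-th row of a matrix $A$ is $A_i$, and $A_{\mathcal I}$ is $A$ with the rows outside $\mathcal I$ set to zero. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$, and $\widehat\Sigma=n^{-1}\sum_i x_ix_i^\top$. The letters $c,C$ denote positive absolute constants.

## 2 Background

**Subspace Sparsity:** Let $U^*\in\mathbb R^{d\times k}$ contain the $k$ leading orthonormal eigenvectors of $\Sigma$. Put $\Pi^*=U^*U^{*\top}$ and $Q=I-\Pi^*$. The nonzero rows of $U^*$ form a set $\mathcal S^*$ of size $s^*\ge k$. If $\mathcal J\supseteq\mathcal S^*$, then $Q$ maps vectors supported on $\mathcal J$ to vectors supported on $\mathcal J$.

**Subspace Distance:** For a $k$-dimensional subspace $\mathcal U$ with orthogonal projection $\Pi$, the loss is $D(\mathcal U^*,\mathcal U)=\|\Pi-\Pi^*\|_F$. There is at most one basis of $\mathcal U$ of the form $U^*+H$ with $U^{*\top}H=0$. When it exists, we call $h(\mathcal U)=\|H\|_F$ the *slope* of $\mathcal U$. Otherwise we set $h(\mathcal U)=\infty$.

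**Lemma 2.1.** We have $D(\mathcal U^*,\mathcal U)\le\sqrt2\,h(\mathcal U)$. If $D(\mathcal U^*,\mathcal U)\le1$, then $h(\mathcal U)\le D(\mathcal U^*,\mathcal U)$.

*Proof.* For an orthonormal basis $U$ of $\mathcal U$, we have $D^2=2k-2\|U^{*\top}U\|_F^2$. If $H$ exists and has singular values $\sigma_j$, the choice $U=(U^*+H)(I+H^\top H)^{-1/2}$ gives
$$D^2=\sum_j\frac{2\sigma_j^2}{1+\sigma_j^2}\le2h^2 .$$
If $D\le1$, then $U^{*\top}U$ is invertible, since otherwise $D^2\ge2$. Hence $H=U(U^{*\top}U)^{-1}-U^*$ exists. The display forces every $\sigma_j\le1$, so $D^2\ge h^2$. □

## 3 "Tighten after Relax" for Sparse PCA

We recall the procedure of WLL.

### 3.1 "Tighten" Stage

Let $\mathsf{qr}$ return the orthonormal factor of a thin QR decomposition. Let $\mathsf{Truncate}$ keep the $\widehat s$ longest rows of a matrix and set the others to zero. Given an orthonormal $U^{\rm init}$, SOAP starts from $U^{(T+1)}=\mathsf{qr}(\mathsf{Truncate}(U^{\rm init}))$ and repeats
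$$V^{(t+1)}=\mathsf{qr}\big(\widehat\Sigma U^{(t)}\big),\qquad U^{(t+1)}=\mathsf{qr}\big(\mathsf{Truncate}(V^{(t+1)})\big).\tag{3.1}$$
We write $\mathcal U^{\rm init}$ and $\mathcal U^{(t)}$ for the column spaces. The output is $\widehat{\mathcal U}=\mathcal U^{(T+\widetilde T)}$, where $\widetilde T\ge1$.

### 3.2 "Relax" Stage

This stage applies ADMM to the minimization of $-\langle\widehat\Sigma,\Pi\rangle+\rho\|\Pi\|_{1,1}$ over $\mathcal A=\{\Pi:0\preceq\Pi\preceq I,\ \operatorname{Tr}\Pi=k\}$. Starting from $\Phi^{(0)}=\Theta^{(0)}=0$, it computes
$$\begin{aligned}
\Pi^{(t+1)}&=\operatorname{Proj}_{\mathcal A}\big(\Phi^{(t)}+(\Theta^{(t)}+\widehat\Sigma)/\beta\big),\\
\Phi^{(t+1)}&=\operatorname{Soft}_{\rho/\beta}\big(\Pi^{(t+1)}-\Theta^{(t)}/\beta\big),\\
\Theta^{(t+1)}&=\Theta^{(t)}-\beta\big(\Pi^{(t+1)}-\Phi^{(t+1)}\big).
\end{aligned}\tag{3.2}$$
Here $\operatorname{Proj}$ is the Frobenius projection and $\operatorname{Soft}$ is entrywise soft thresholding. The columns of $U^{\rm init}$ are $k$ leading eigenvectors of $\overline\Pi=T^{-1}\sum_{t=1}^T\Pi^{(t)}$.

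## 4 Theoretical Results

We work in the model class $\mathcal M_d(\Sigma,k,s^*)$ of WLL. Thus $\Delta=\lambda_k-\lambda_{k+1}>0$, the subspace $\mathcal U^*$ is $s^*$-sparse, and $X=\Sigma^{1/2}Z$. The vector $Z$ has mean zero, covariance $I$ and variance proxy at most one:
$$\mathbb E e^{\langle v,Z\rangle}\le e^{\|v\|^2/2}\qquad(v\in\mathbb R^d).\tag{4.1}$$
(WLL write "less than one", but identity covariance rules out a proxy strictly below one.)

**Notation:** Put
$$r=\frac{\lambda_{k+1}}{\lambda_k},\qquad g=1-r,\qquad\gamma=\frac{1+3r}{3+r},\qquad\alpha=\gamma^{-1/2}-1 .$$
The identities $\gamma=1-2g/(3+r)$ and $\gamma^{-1}=1+2g/(1+3r)$ give
$$\gamma\ge\max\{r,1/3\},\qquad\gamma^{1/4}\le1-g/8,\qquad g/5\le\alpha\le g.\tag{4.2}$$
The remaining quantities are those of WLL, with $K$ standing for their unspecified numerical constants:
$$R=\min\Big\{\sqrt{k\gamma(1-\gamma^{1/2})/2},\ \sqrt{2\gamma}/4\Big\},\qquad
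\xi_1=K\sqrt k\,\Big(\frac{\lambda_k}{\Delta}\Big)^2\frac{\sqrt{\lambda_1\lambda_{k+1}}}{\Delta}\sqrt{\frac{s^*(k+\log d)}n},$$
$$\zeta_1=K\frac{\lambda_1}\Delta s^*\sqrt{\frac{\log d}n},\qquad
\zeta_2=K\sqrt{\frac{\lambda_1}\Delta}\Big(\frac{kd^2\log d}n\Big)^{1/4},$$
$$n_{\min}=\Big(\frac{K\lambda_1s^*}{\Delta R}\Big)^2\log d,\qquad
T_{\min}=\Big\lceil\frac{\zeta_2^2}{(R-\zeta_1)^2}\Big\rceil,\qquad
\widetilde T_{\min}=\Big\lceil\frac{4\log(R/\xi_1)}{\log(1/\gamma)}\Big\rceil .$$

### 4.1 Main Result

**Theorem 4.1** (WLL, Theorem 4.1). Fix a sufficiently large constant $C_\rho\ge1$ and any integer $C_s\ge1$, and set
$$\rho=C_\rho\lambda_1\sqrt{\log d/n},\qquad\beta=d\rho/\sqrt k,\qquad\widehat s=C_s\lceil4k/\alpha^2\rceil s^* .$$
Let $K$ be large enough in terms of $C_\rho$ and $C_s$ only. Suppose $n>n_{\min}$ and $\xi_1\le1$. With probability at least $1-C/d^2-Ck^2/n$, for all $T\ge T_{\min}$ and $\widetilde T\ge\widetilde T_{\min}$,
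$$D(\mathcal U^*,\widehat{\mathcal U})\le9\,\xi_1 .$$

*Proof.* See §5.3. □

**Comparison with the Original Statement:** The condition $\xi_1\le1$ is not displayed in WLL's statement, but it is implicit there. Their iteration count $\widetilde T_{\min}$ is positive only if $\xi_1<R<1$, and their proof (§B.5) takes $n$ large enough that the statistical error is at most $\gamma^{-1/2}R$. For fixed $k$, the setting they adopt, the condition can be deleted at the cost of a constant, because $D\le\sqrt{2k}$ always. For growing $k$ and $\xi_1>1$ we claim nothing beyond that trivial bound.

The condition $n>n_{\min}$ gives $k^2/n\le1/(K^2\log d)$. Our failure probability therefore tends to zero as $d\to\infty$, whereas theirs contains a small constant term.

### 4.2 Analysis of the "Tighten" Stage

**Theorem 4.2.** Let $\widehat s\ge4s^*/\alpha^2$, and suppose that
$$\xi=\frac1g\sqrt{\frac{r\,\widehat s\,(k+\log d)}n}\qquad\text{and}\qquad\omega=\frac1g\sqrt{\frac{\widehat s\log d}n}$$
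are at most $c$. With probability at least $1-C/d^2-Ck^2/n$, the following holds for every initialization with $D(\mathcal U^*,\mathcal U^{\rm init})\le c$. All matrices factorized by SOAP have rank $k$, and
$$D(\mathcal U^*,\mathcal U^{(t)})\le\underbrace{C\xi}_{\text{statistical error}}+\underbrace{6\gamma^{(t-T-1)/4}D(\mathcal U^*,\mathcal U^{\rm init})}_{\text{optimization error}}\qquad(t>T).$$

*Proof.* See §5.1. □

The radius of this basin of attraction is an absolute constant, in place of WLL's explicit $R$. This is enough for Theorem 4.1.

**Minimax-Optimality:** Theorem 4.2 also allows the smaller level $\widehat s=\lceil4/\alpha^2\rceil s^*$, for which
$$\xi\le C\,\frac{\lambda_k}{\Delta}\cdot\frac{\sqrt{\lambda_k\lambda_{k+1}}}{\Delta}\sqrt{\frac{s^*(k+\log d)}n}.$$
When $\lambda_k/\Delta$ is bounded, this attains the rate of Vu and Lei (2013) even for growing $k$. WLL anticipated that their extra factor $\sqrt k$ could be removed.

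### 4.3 Analysis of the "Relax" Stage

**Theorem 4.3.** If $\|\widehat\Sigma-\Sigma\|_{\infty,\infty}\le\rho$ and $\beta=d\rho/\sqrt k$, then for every $T\ge1$,
$$D(\mathcal U^*,\mathcal U^{\rm init})\le\frac{8\rho s^*}\Delta+4\sqrt{\frac{d\rho\sqrt k}{\Delta T}} .$$

*Proof.* See §5.2. □

## 5 Proof of Main Results

Rescaling the data changes neither the computed subspaces nor the bounds. We therefore assume $\lambda_k=1$, so that $\lambda_{k+1}=r$.

### 5.1 Proof of Theorem 4.2

Define
$$M=\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_k})\succeq I,\qquad N=Q\widehat\Sigma U^*M^{-1},\qquad\tau=\operatorname{Tr}(Q\Sigma Q)/n .$$
The matrix $N$ is the noise produced by multiplying the true basis by $\widehat\Sigma$. Its squared norm is about $\tau$, which can be as large as order $d/n$. All the probability in the proof is in the following lemma.

**Lemma 5.1.** Let $\widehat s\ge s^*$, $\omega\le c$ and $0<\varepsilon\le1$. Put $\eta=Cg\omega$ and $\delta=Cg\xi$. With probability at least $1-6/d^2-Ck^2/(\varepsilon^2n)$:

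- (a) $\|\widehat\Sigma-\Sigma\|_{\infty,\infty}\le C\lambda_1\sqrt{\log d/n}$;
- (b) $|u^\top(\widehat\Sigma-\Sigma)v|\le\eta\,\|\Sigma^{1/2}u\|\,\|\Sigma^{1/2}v\|$ for all $2\widehat s$-sparse $u,v$;
- (c) $\|N_{\mathcal J}\|_F\le\delta$ whenever $|\mathcal J|\le2\widehat s$;
- (d) $\|Q\widehat\Sigma Q\|\le48(1+\tau)$;
- (e) $\|N^\top N-\tau I\|\le\varepsilon(1+\tau)$.

*Proof.* See §A. □

**Proof Strategy:** Lemma 5.2 bounds the slope after truncation by the noise on at most $2\widehat s$ rows. Lemma 5.3 bounds that noise by about $r$ times the previous slope, plus $\delta$. The theorem follows by iterating.

**Lemma 5.2.** Let $\widehat s\ge4s^*/\alpha^2$. Let $Y=U^*M+E$, where $M\succeq I$ is any diagonal matrix and $U^{*\top}E=0$. Suppose $I+E^\top E$ has condition number at most $4$. Let $V$ be an orthonormal basis of the column space of $Y$, and let $\mathcal I$ be the set of rows kept by $\mathsf{Truncate}(V)$. If $\nu=\|E_{\mathcal I\cup\mathcal S^*}\|_F<1$, then $V_{\mathcal I}$ has rank $k$, and its column space has slope at most
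$$\frac{(1+\alpha)\nu}{1-\alpha\nu}.$$

*Proof.* Let $\mu\ge1$ be the least eigenvalue of $I+E^\top E$. Since $Y^\top Y=M^2+E^\top E$,
$$\mu I\preceq Y^\top Y\preceq M^2+(4\mu-1)I\preceq4\mu M^2 .$$
Also $\|V_i\|^2=Y_i(Y^\top Y)^{-1}Y_i^\top$. For a discarded row $i$ and a kept row $j$, it follows that
$$\|Y_iM^{-1}\|\le2\sqrt\mu\,\|V_i\|\le2\sqrt\mu\,\|V_j\|\le2\|Y_j\| .\tag{5.1}$$

Let $L=Y_{\mathcal S^*\setminus\mathcal I}M^{-1}$. If $\mathcal S^*\subseteq\mathcal I$, then $L=0$. Otherwise, average the square of (5.1) over $i\in\mathcal S^*\setminus\mathcal I$ and $j\in\mathcal I\setminus\mathcal S^*$. For these $j$ we have $Y_j=E_j$, so
$$\|L\|_F^2\le4\,\frac{|\mathcal S^*\setminus\mathcal I|}{|\mathcal I\setminus\mathcal S^*|}\,\nu^2\le\frac{4s^*}{\widehat s}\,\nu^2\le\alpha^2\nu^2 .$$

Put $\mathcal J=\mathcal I\cup\mathcal S^*$. The matrix $V_{\mathcal I}$ has the same column space as
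$$Y_{\mathcal I}M^{-1}=U^*+E_{\mathcal J}M^{-1}-L=U^*(I-U^{*\top}L)+(E_{\mathcal J}M^{-1}-QL).$$
The last bracket is orthogonal to $U^*$, and $\|U^{*\top}L\|\le\alpha\nu<1$. This space therefore has the basis $U^*+H'$ with
$$H'=(E_{\mathcal J}M^{-1}-QL)(I-U^{*\top}L)^{-1}.$$
Taking norms gives the claim. □

**Lemma 5.3.** There is an absolute constant $\varepsilon\in(0,1/4]$ with the following property. Let $\widehat s\ge4s^*/\alpha^2$, and suppose (b)–(e) hold with $\eta\le\varepsilon g$ and $\delta\le\varepsilon$. If $h(\mathcal U^{(t)})\le\varepsilon$, then the step (3.1) loses no rank, and
$$h(\mathcal U^{(t+1)})\le\gamma^{1/4}h(\mathcal U^{(t)})+3\delta .$$

*Proof.* Let $U^*+H$ span $\mathcal U^{(t)}$, with $U^{*\top}H=0$. Put $h=\|H\|_F$ and $W=(U^*+H)M^{-1}$. Both $H$ and $W$ have at most $2\widehat s$ nonzero rows. The constants below do not depend on $\varepsilon$.

**Choice of Basis:** We have $M^{-1}U^{*\top}\Sigma W=I$ and $\|\Sigma^{1/2}W\|\le2$. By (b), the matrix $G=M^{-1}U^{*\top}\widehat\Sigma W$ satisfies $\|G-I\|\le2\eta$, and hence $\|G^{-1}-I\|\le4\eta$. Thus $\widehat\Sigma U^{(t)}$ has the same column space as
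$$Y=\widehat\Sigma WG^{-1}=U^*M+E,\qquad E=(N+Q\widehat\Sigma HM^{-1})G^{-1}.\tag{5.2}$$

**All Rows of $E$:** By (e), $\|N\|^2\le2(1+\tau)$. By (d) and (b),
$$\|Q\widehat\Sigma H\|\le\|Q\widehat\Sigma^{1/2}\|\,\|\widehat\Sigma^{1/2}H\|\le C\sqrt{1+\tau}\;h .$$
Hence $\|E-N\|\le C\varepsilon\sqrt{1+\tau}$, and (e) gives $\|E^\top E-\tau I\|\le C\varepsilon(1+\tau)$. All eigenvalues of $I+E^\top E$ lie between $(1-C\varepsilon)(1+\tau)$ and $(1+C\varepsilon)(1+\tau)$. For small $\varepsilon$, its condition number is at most $4$.

**Few Rows of $E$:** Let $\mathcal J\supseteq\mathcal S^*$ with $|\mathcal J|\le2\widehat s$. Let $u$ be a unit vector supported on $\mathcal J$, and let $v$ be a column of $H$. Both $Qu$ and $v$ are $2\widehat s$-sparse and orthogonal to $\mathcal U^*$. So (b) gives
$$|u^\top Q\widehat\Sigma v|\le(1+\eta)\|\Sigma^{1/2}Qu\|\,\|\Sigma^{1/2}v\|\le(1+\eta)r\|v\| .$$
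Maximizing over $u$ and summing squares over the columns yields $\|(Q\widehat\Sigma H)_{\mathcal J}\|_F\le(1+\eta)rh$. By (c) and (5.2),
$$\|E_{\mathcal J}\|_F\le(1+C\varepsilon g)(rh+\delta)\le C\varepsilon .$$

Now apply Lemma 5.2, using $1+\alpha=\gamma^{-1/2}$ and $\alpha\le g$:
$$h(\mathcal U^{(t+1)})\le\gamma^{-1/2}(1+C\varepsilon g)(rh+\delta).$$
For small $\varepsilon$, (4.2) gives $1+C\varepsilon g\le\gamma^{-1/4}$. It also gives $r\le\gamma$ and $\gamma^{-3/4}\le3$, which finishes the proof. □

*Proof of Theorem 4.2.* Take $\varepsilon$ from Lemma 5.3 and work on the event of Lemma 5.1. Choose $c\le\varepsilon/4$ so small that $\eta\le\varepsilon g$ and $\delta\le\varepsilon g/24$. Write $D_0=D(\mathcal U^*,\mathcal U^{\rm init})$ and $h_t=h(\mathcal U^{(t)})$.

By Lemma 2.1, $\mathcal U^{\rm init}$ has a basis $U^*+H$ with $U^{*\top}H=0$ and $\|H\|_F\le D_0$. Lemma 5.2 with $M=I$ and $E=H$ gives $h_{T+1}\le4D_0\le\varepsilon$.

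Since $\gamma^{1/4}\le1-g/8$, the recursion of Lemma 5.3 preserves the bound $h_t\le\varepsilon$. Summing it gives
$$h_t\le4\gamma^{(t-T-1)/4}D_0+24\delta/g .$$
The theorem follows from Lemma 2.1 and $\delta=Cg\xi$. □

### 5.2 Proof of Theorem 4.3

Define
$$\Gamma_{ij}=\begin{cases}\rho\operatorname{sign}(\Pi^*_{ij}),&i,j\in\mathcal S^*,\\(\widehat\Sigma-\Sigma)_{ij},&\text{otherwise.}\end{cases}$$
Then $\Gamma$ is a subgradient of $\rho\|\cdot\|_{1,1}$ at $\Pi^*$. Moreover, $\widehat\Sigma-\Gamma-\Sigma$ vanishes outside $\mathcal S^*\times\mathcal S^*$, so
$$\|\widehat\Sigma-\Gamma-\Sigma\|_F\le2\rho s^* .\tag{5.3}$$

**Telescoping:** Fix $t\ge0$ and write
$$A=\Phi^{(t)}-\Pi^*,\qquad B=-(\Theta^{(t)}+\Gamma)/\beta,\qquad P=\Pi^{(t+1)}-\Pi^*,\qquad\psi_t=\|A+B\|_F^2 .$$
The last line of (3.2) says that $\psi_{t+1}=\|P+B\|_F^2$. Its last two lines say that $-\Theta^{(t)}$ is a subgradient of $\rho\|\cdot\|_{1,1}$ at $\Phi^{(t)}$, which also holds at $t=0$. Subgradients are monotone, so $\langle A,B\rangle\ge0$.

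The projection in (3.2), tested against $\Pi^*\in\mathcal A$, gives $\langle A-B-P+(\widehat\Sigma-\Gamma)/\beta,\,P\rangle\ge0$. Therefore
$$\frac2\beta\langle\widehat\Sigma-\Gamma,-P\rangle\le2\langle A-B-P,P\rangle=\psi_t-\psi_{t+1}-\|A-P\|_F^2-2\langle A,B\rangle\le\psi_t-\psi_{t+1}.$$
We have $\sqrt{\psi_0}\le\sqrt k+d\rho/\beta=2\sqrt k$. Put $a=\|\overline\Pi-\Pi^*\|_F$. Averaging over $t<T$ and using (5.3), we obtain
$$\langle\Sigma,\Pi^*-\overline\Pi\rangle\le2\rho s^*a+2d\rho\sqrt k/T .\tag{5.4}$$

**Curvature:** We repeat the short curvature argument of Vu et al. (2013). Since $\overline\Pi\in\mathcal A$, we have $\|\overline\Pi\|_F^2\le k$ and
$$\langle\Sigma,\Pi^*-\overline\Pi\rangle\ge\lambda_k\langle\Pi^*,I-\overline\Pi\rangle-\lambda_{k+1}\langle Q,\overline\Pi\rangle=\Delta\big(k-\langle\Pi^*,\overline\Pi\rangle\big)\ge\Delta a^2/2 .$$
With (5.4), this gives $a\le4\rho s^*/\Delta+2\sqrt{d\rho\sqrt k/(\Delta T)}$. The projection onto $\mathcal U^{\rm init}$ is a nearest rank-$k$ orthogonal projection to $\overline\Pi$. Hence $D(\mathcal U^*,\mathcal U^{\rm init})\le2a$. □

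### 5.3 Proof of Theorem 4.1

We check the hypotheses of Theorem 4.2. The condition $n>n_{\min}$ means $\zeta_1<R$. By (4.2), $\widehat s\le101C_sks^*/g^2$, so
$$\xi\le11\sqrt{C_s}\,\xi_1/K .$$
If $r\ge1/2$, then $\omega\le\sqrt2\,\xi$. If $r<1/2$, then $g>1/2$ and $k\le s^*$ give $\omega\le44\sqrt{C_s}\,\zeta_1/K$. In both cases $\xi,\omega\le c$ once $K$ is large.

By Lemma 5.1(a), Theorem 4.3 applies. For $T\ge T_{\min}$ and large $K$, it gives
$$D(\mathcal U^*,\mathcal U^{\rm init})\le\frac{8C_\rho}K\Big(\zeta_1+\frac{\zeta_2}{\sqrt T}\Big)\le\frac{8C_\rho R}K\le\min\{c,R\}.$$
Finally, $\widetilde T\ge\widetilde T_{\min}$ implies $\gamma^{\widetilde T/4}R\le\xi_1$. For large $K$, Theorem 4.2 yields
$$D(\mathcal U^*,\widehat{\mathcal U})\le C\xi+6\gamma^{-1/4}\xi_1\le9\xi_1 .\qquad\square$$

## 6 Discussion

**The First QR Step Matters:** If the variance proxy is $2$ instead of $1$, SOAP can fail even when started at $U^*$. Take $k=s^*=2$ and $d=n^5$. Let $\Sigma$ be diagonal, with $\Sigma_{11}=\Sigma_{dd}=4$ and all other diagonal entries $1$. Then $\widehat s$ is a fixed number.

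Split the coordinates into the first $\widehat s$ and the rest. To draw $Z$, choose one block by a fair coin, fill it with independent uniform values $\pm\sqrt2$, and set the other block to zero. This vector has covariance $I$ and variance proxy at most $2$.

The two columns of $\widehat\Sigma U^*$ are supported on different blocks, so QR only normalizes them. Their entries are integer multiples of $1/n$, of absolute value at most $8$. Each entry in a column's own block vanishes with probability $O(n^{-1/2})$. Thus, with probability tending to one, the first column has $\widehat s$ nonzero entries and the second has at least $d/2$.

After normalization, the former have absolute value at least $1/(8n\sqrt{\widehat s})$, and the latter at most $8n\sqrt{2/d}=O(n^{-3/2})$. Truncation therefore erases the second column. So some control of the dense noise, such as Lemma 5.1(e), is necessary for Theorem 4.2.

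**Larger Variance Proxies:** Suppose the proxy is $\sigma^2$, and allow the constants to depend on $\sigma$. The only estimate that may fail is $\operatorname{Var}\|QX\|^2\le Cn\tau$, proved in (A.3) below. It still holds if $Z$ has independent coordinates, because then $\operatorname{Var}(Z^\top AZ)\le C\|A\|_F^2$. The theorems therefore cover that case too.

For an arbitrary sub-Gaussian $Z$, replace the first QR step by $V=\widehat\Sigma U(U^\top\widehat\Sigma U)^{-1/2}$. This gives the row selection rule of Tian, Nie and Li (2019). In the notation of Lemma 5.3,
$$VV^\top=Y\,\big[G(W^\top\widehat\Sigma W)^{-1}G^\top\big]\,Y^\top,$$
and by (b) the bracket is within $C\varepsilon$ of $I$. The conclusion $\|Y_iM^{-1}\|\le2\|Y_j\|$ of (5.1) is then immediate. The rest of the proof is unchanged, and parts (d) and (e) are not needed.

## 7 Conclusion

The guarantee for "tighten after relax" reduces to a linear recursion for the slope of the SOAP iterates and a telescoping sum for ADMM. Both compare the iterates directly with the population subspace. We have not treated WLL's separate extensions to transelliptical and autoregressive data.

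## A Proof of Lemma 5.1

**Parts (a)–(c):** We use the following case of Theorem 4.6.1 in Vershynin (2018). Let $z_1,\dots,z_n$ be independent centered vectors in $\mathbb R^m$ with covariance $I$ and variance proxy at most one. If $\ell>0$ and $m+\ell\le n$, then $\|n^{-1}\sum_iz_iz_i^\top-I\|\le C\sqrt{(m+\ell)/n}$ with probability at least $1-2e^{-\ell}$.

Given a fixed subspace $\mathcal V$ of dimension at most $m$, apply this to the projection of $Z$ onto $\Sigma^{1/2}\mathcal V$. With the same probability,
$$|u^\top(\widehat\Sigma-\Sigma)v|\le C\sqrt{(m+\ell)/n}\;\|\Sigma^{1/2}u\|\,\|\Sigma^{1/2}v\|\qquad(u,v\in\mathcal V).\tag{A.1}$$
We take three union bounds. Each has failure probability at most $2/d^2$, and in each $m+\ell\le C\widehat s\log d\le n$.

- For (a), use the spaces $\operatorname{span}(e_i,e_j)$ and $\ell=4\log d$.
- For (b), use the coordinate subspaces of dimension $m=\min\{4\widehat s,d\}$ and $\ell=(m+2)\log d$.
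- For (c), use the spaces $\mathcal U^*+\mathbb Re_j$ and $\ell=3\log d$. Taking $u=Qe_j$ and $v=U^*M^{-1}a$ for unit vectors $a$ gives $\|N_j\|\le C\sqrt{r(k+\log d)/n}$. Sum the squares over $j\in\mathcal J$.

**Part (d):** Put $y_i=Qx_i$ and $\Sigma_\perp=Q\Sigma Q$. The eigenvalues $\mu_j$ of $\Sigma_\perp$ lie in $[0,1]$ and sum to $n\tau$. For a unit vector $a\in\mathbb R^n$, (4.1) shows that $z=\sum_ia_iy_i$ satisfies $\mathbb Ee^{\langle v,z\rangle}\le e^{v^\top\Sigma_\perp v/2}$.

Following Hsu, Kakade and Zhang (2012), introduce an independent standard Gaussian vector $\theta\in\mathbb R^d$. Then
$$\mathbb Ee^{\|z\|^2/4}=\mathbb Ee^{\langle\theta,z\rangle/\sqrt2}\le\mathbb Ee^{\theta^\top\Sigma_\perp\theta/4}=\prod_j(1-\mu_j/2)^{-1/2}\le e^{n\tau/2}.$$
So $\|z\|^2\le2n\tau+12n$ except with probability $e^{-3n}$. Take a union bound over a $1/2$-net of the unit sphere with at most $5^n$ points. Except with probability $e^{-n}\le1/n$,
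$$n\|Q\widehat\Sigma Q\|=\sup_{\|a\|=1}\Big\|\sum_ia_iy_i\Big\|^2\le4(2n\tau+12n).$$

**Part (e):** Put $w_i=M^{-1}U^{*\top}x_i$, so that $N=n^{-1}\sum_iy_iw_i^\top$. A generic pair $(y,w)$ satisfies $\mathbb Eyw^\top=0$, $\mathbb Eww^\top=I$ and $\mathbb E\|y\|^2=n\tau$. By (4.1), each coordinate of $w$ has eighth moment at most $C$. By (4.1) and Minkowski's inequality, $\mathbb E\|y\|^8\le C(n\tau)^4$.

The two sides of $\mathbb E\cosh(t\langle v,y\rangle)\le e^{t^2v^\top\Sigma_\perp v/2}$ agree through order $t^2$. Comparing the terms of order $t^4$ gives the familiar kurtosis bound (see Arbel, Marchal and Nguyen, 2019)
$$\mathbb E\langle v,y\rangle^4\le3(v^\top\Sigma_\perp v)^2\le3\|v\|^4 .\tag{A.2}$$
Averaging the first inequality over $v=\theta$ gives $\mathbb E\|y\|^4\le(n\tau)^2+2\sum_j\mu_j^2$. Hence
$$\operatorname{Var}\|y\|^2\le2n\tau .\tag{A.3}$$

The $(p,q)$ entry of $N^\top N$ is $S_1+S_2$, where
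$$S_1=\frac1{n^2}\sum_i\|y_i\|^2w_{ip}w_{iq},\qquad S_2=\frac1{n^2}\sum_{i<j}\langle y_i,y_j\rangle(w_{ip}w_{jq}+w_{jp}w_{iq}).$$
By Cauchy–Schwarz and (A.3),
$$|\mathbb ES_1-\tau I_{pq}|=\frac1n\big|\operatorname{Cov}(\|y_1\|^2,w_{1p}w_{1q})\big|\le C\sqrt{\frac\tau n},\qquad
\operatorname{Var}S_1\le\frac{C(\mathbb E\|y\|^8)^{1/2}}{n^3}\le\frac{C\tau^2}n .$$
The summands of $S_2$ are orthogonal in $L^2$. Indeed, two distinct pairs have an index that occurs in only one of them, and integrating over that observation gives zero because $\mathbb Eyw^\top=0$. By Cauchy–Schwarz and (A.2),
$$\mathbb ES_2^2\le\frac C{n^2}\big(\mathbb E\langle y_1,y_2\rangle^4\big)^{1/2}\le\frac C{n^2}\big(\mathbb E\|y\|^4\big)^{1/2}\le\frac{C\tau}n .$$
Summing over the $k^2$ entries gives $\mathbb E\|N^\top N-\tau I\|_F^2\le Ck^2(1+\tau)^2/n$. Markov's inequality proves (e). □
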